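# A SHORT PROOF OF THE $p$-RIP BOUNDS FOR SIGNAL RECOVERY VIA $l_p$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li and Cao bounded the error of $l_p$ minimization, $0<p\le 1$, for compressible signals and noisy data, under the $p$-restricted isometry condition $(1+\delta_h)(t/h)^{1-p/2}<1-\delta_{t+h}$. They also treated partially sparse signals. We give a short, self-contained proof of both theorems. An induction for one subadditive function replaces the usual partition of the error into blocks, and the bounds then follow from one linear inequality in one unknown. The constants are no larger than the original ones when the matrix has no more rows than columns, as the original proof tacitly assumes. In the partially sparse theorem we correct one subscript, and we show that the correction is necessary.

2020 Mathematics Subject Classification: 94A12, 94A15.

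Keywords and phrases: compressed sensing, partially sparse recovery, $l_p$ minimization, restricted $p$-isometry property, subadditive function.

## 1. Introduction

In partially sparse signal recovery (PSSR), one observes $y=A\bar x+\xi$, where $A=(A_1,A_2)\in R^{k\times N}$ and $\|\xi\|_2\le\epsilon$. The signal $\bar x=(\bar x_1,\bar x_2)$ has a nearly sparse part $\bar x_1\in R^{N-r}$ and an arbitrary part $\bar x_2\in R^r$. For $0<p\le1$, it is estimated by solving

$$\min\|x_1\|_p^p\quad\text{s.t.}\quad\|A_1x_1+A_2x_2-y\|_2\le\epsilon. \tag{1.1}$$

The case $r=0$ is ordinary sparse signal recovery (SSR).

For $p=1$, Candès, Romberg and Tao [3] proved that SSR is stable under the restricted isometry property. Bandeira, Scheinberg and Vicente [1] reduced PSSR to SSR by projecting away the range of $A_2$. For $p\le 1$, Chartrand and Staneva [4] obtained exact recovery from the restricted $p$-isometry property ($p$-RIP). Shen and Li [7] allowed compressible signals, and Bi, Kong and Xiu [2] treated exact PSSR. The main results of Wu, Li and Cao [8, Theorems 2.7 and 3.5] cover compressible signals and noise together, for SSR and PSSR respectively.

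The shortest arguments of this kind known to us are [7, Theorem 2.1], without noise, and [5, Lemma 3.3], for $p=1$. Like [8], they use the shelling method of [3]: the error is sorted and partitioned into blocks, and estimates for the blocks are summed. The proof below makes three savings.

- The error is split only once, into a sparse vector and a remainder. A two-line induction bounds the size of the remainder and the size of its image together. No indexed partition or sum over blocks is needed.
- Both error bounds are read off from one scalar inequality, without passing through a null space property.
- For PSSR, no second minimization problem is introduced, so the equivalence proof in [1, 8] is not needed.

The gain lies in economy, and the elementary ingredients are not new. The cone inequality (2.5) and the comparison of small entries with an average of larger ones go back to [3, 4]. Unwinding our induction would recover their blocks. The projection in Section 3 comes from [1].

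Section 2 proves the theorem for SSR. Section 3 deduces the theorem for PSSR and closes with an example, not used in any proof, that explains the corrected subscript.

We use the following notation. A vector $w$ is $m$-sparse if its number $\|w\|_0$ of nonzero entries is at most $m$. The vector $w_T$ agrees with $w$ on $T$ and vanishes on the complement $T^c$. "Largest entries" refers to absolute value, with ties broken by index. We put

$$q=1-p/2,\qquad \sigma_t(x)_p=\min_{\|w\|_0\le t}\|x-w\|_p .$$

The proofs use two standard facts. The functions $\|\cdot\|_p^p$ and $\|\cdot\|_2^p$ are subadditive, and Hölder's inequality gives

$$\|w\|_p^p\le m^q\|w\|_2^p\quad\text{for every $m$-sparse } w. \tag{1.2}$$

## 2. Recovery of Compressible Signals via $l_p$ Minimization

### 2.1. The $p$-RIP and a remainder estimate

We recall the definition from [4].

**Definition 2.1** ($p$-RIP). The constant $\delta_m$ of a matrix $A$ is the least $\delta\ge0$ for which every $m$-sparse $w$ satisfies

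$$(1-\delta)\|w\|_2^p\le\|Aw\|_p^p\le(1+\delta)\|w\|_2^p .$$

The matrix has the $p$-RIP of order $m$ if $\delta_m<1$.

Fix a positive integer $h$. For a vector $z$, let $z'$ be the vector obtained by setting its $h$ largest entries to zero, and let $z''=(z')'$. For $g=\|\cdot\|_2^p$, the next lemma is a familiar Stechkin-type inequality (see, e.g., [6, Lemma 6]).

**Lemma 2.2.** *Let $g:R^N\to R$ be subadditive, with $g(w)\le\|w\|_2^p$ for all $h$-sparse $w$. Then*

$$g(z')\le h^{-q}\|z\|_p^p\quad\text{for all } z\in R^N .$$

**Proof.** We use induction on $\|z\|_0$. If $\|z\|_0\le h$, then $z'=0$ and the claim is clear. Otherwise $z-z'$ has $h$ entries of modulus at least $\|z'\|_\infty$. Since $z'-z''$ is $h$-sparse,

$$g(z'-z'')\le h^{p/2}\|z'\|_\infty^p\le h^{-q}\|z-z'\|_p^p .$$

The induction hypothesis, applied to $z'$, now gives

$$g(z')\le g(z'-z'')+g(z'')\le h^{-q}\big(\|z-z'\|_p^p+\|z'\|_p^p\big)=h^{-q}\|z\|_p^p. \qquad\square$$

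### 2.2. Error bounds in the presence of noise

**Theorem 2.3.** *Let $0<p\le1$, let $t,h$ be positive integers, and put $\rho=(t/h)^q$. Suppose that $A\in R^{k\times N}$ satisfies*

$$\Delta:=1-\delta_{t+h}-\rho(1+\delta_h)>0. \tag{2.1}$$

*If $\bar x,x^*\in R^N$ satisfy*

$$\|x^*\|_p\le\|\bar x\|_p\quad\text{and}\quad\|A(x^*-\bar x)\|_2\le2\epsilon, \tag{2.2}$$

*then*

$$\|\bar x-x^*\|_2^p\le C_1\epsilon^p+C_2\,\sigma_t(\bar x)_p^p, \tag{2.3}$$

$$\|\bar x-x^*\|_p^p\le C_3\epsilon^p+C_4\,\sigma_t(\bar x)_p^p, \tag{2.4}$$

*where*

$$C_1=\frac{2^p(1+\rho)k^q}{\Delta},\qquad C_2=2h^{-q}+\frac{2(1+\rho)(1+\delta_h)h^{-q}}{\Delta},$$

$$C_3=\frac{2^{1+p}(tk)^q}{\Delta},\qquad C_4=2+\frac{4\rho(1+\delta_h)}{\Delta}.$$

*In particular, if $\|A\bar x-y\|_2\le\epsilon$, the bounds hold for every solution $x^*$ of (1.1) with $r=0$.*

**Proof.** Let $T$ index the $t$ largest entries of $\bar x$, so that $\sigma:=\sigma_t(\bar x)_p^p=\|\bar x_{T^c}\|_p^p$. Put

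$$v=x^*-\bar x,\qquad z=v_{T^c},\qquad U=\|v-z'\|_2^p .$$

The vector $v-z'$ is $(t+h)$-sparse and agrees with $v$ on $T$. Hence $\|v_T\|_p^p\le t^qU$ by (1.2). From $\|x^*\|_p\le\|\bar x\|_p$ we get

$$\|z\|_p^p\le\|x^*_{T^c}\|_p^p+\sigma\le\|\bar x_T\|_p^p-\|x^*_T\|_p^p+2\sigma\le\|v_T\|_p^p+2\sigma\le t^qU+2\sigma. \tag{2.5}$$

A maximum of subadditive functions is subadditive, so Lemma 2.2 applies to

$$g(w)=\max\Big\{\|w\|_2^p,\ \frac{\|Aw\|_p^p}{1+\delta_h}\Big\}.$$

With (2.5), it gives $g(z')\le\rho U+2h^{-q}\sigma$. Both errors are therefore controlled by $U$:

$$\|v\|_2^p\le U+g(z')\le(1+\rho)U+2h^{-q}\sigma,\qquad \|v\|_p^p=\|v_T\|_p^p+\|z\|_p^p\le2t^qU+2\sigma. \tag{2.6}$$

Finally, the lower $p$-RIP bound for $v-z'$, together with (1.2) for $Av\in R^k$, gives

$$(1-\delta_{t+h})U\le\|Av\|_p^p+\|Az'\|_p^p\le k^q(2\epsilon)^p+(1+\delta_h)\big(\rho U+2h^{-q}\sigma\big).$$

That is, $\Delta U\le k^q(2\epsilon)^p+2(1+\delta_h)h^{-q}\sigma$. Substituting this in (2.6) yields (2.3) and (2.4). For the last assertion, $\bar x$ is feasible, so every minimizer satisfies (2.2). $\square$

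**Remark 2.4.** Condition (2.1) is exactly the hypothesis of [8, Theorem 2.7], namely $\delta_{t+h}<1$ and $\gamma:=\rho(1+\delta_h)/(1-\delta_{t+h})<1$. The constants $C_2$ and $C_4$ are the same as there. The constants $C_1$ and $C_3$ of [8] have $2N^q$ in place of our $2^pk^q$, so ours are no larger when $k\le N$.

The restriction $k\le N$ is used implicitly in [8, (2.13)], and some restriction on $k$ is needed for those constants. Indeed, stacking $L$ copies of $L^{-1/p}A$ preserves every $\delta_m$ and multiplies $\|A\bar x\|_2$ by $L^{1/2-1/p}$. For any fixed $\bar x$ and $\epsilon>0$, the minimizer for exact data is then $0$ once $L$ is large.

**Remark 2.5.** The null space property in [8, Theorem 2.5] is a special case. Assume (2.1), and suppose that $A\eta=0$, $|S|\le t$ and $\|\eta_{S^c}\|_p\le\|\eta_S\|_p$. Taking $\bar x=\eta_S$, $x^*=-\eta_{S^c}$ and $\epsilon=0$ gives $\eta=0$.

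## 3. Error Bounds for PSSR via $l_p$ Minimization

Let $A_2\in R^{k\times r}$ have full column rank, and put $A_2^\dagger=(A_2^TA_2)^{-1}A_2^T$. Then $\mathcal P=I-A_2A_2^\dagger$ is an orthogonal projection with $\mathcal PA_2=0$.

**Definition 3.1** (Partial $p$-RIP [8]). The partial constant $\delta_m^r$ of $A=(A_1,A_2)$ is the constant $\delta_m$ of $\mathcal PA_1$.

**Theorem 3.2.** *Let $0<p\le 1$, let $t,h$ be positive integers, and let $A_2$ have full column rank. Suppose that*

$$(1+\delta_h^r)(t/h)^q<1-\delta_{t+h}^r. \tag{3.1}$$

*If $\|A\bar x-y\|_2\le\epsilon$, then every solution $x^*=(x_1^*,x_2^*)$ of (1.1) satisfies*

$$\|\bar x_1-x_1^*\|_2^p\le C_1\epsilon^p+C_2\,\sigma_t(\bar x_1)_p^p, \tag{3.2}$$

$$\|\bar x_2-x_2^*\|_2^p\le\|A_2^\dagger\|_2^p\big((2\epsilon)^p+\|A_1\|_2^p\,\|\bar x_1-x_1^*\|_2^p\big), \tag{3.3}$$

*where $C_1,C_2$ are the constants of Theorem 2.3 with $\delta^r_m$ in place of $\delta_m$.*

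**Proof.** Let $v=(v_1,v_2)=x^*-\bar x$. Since $\bar x$ is feasible,

$$\|x_1^*\|_p\le\|\bar x_1\|_p,\qquad \|\mathcal PA_1v_1\|_2=\|\mathcal PAv\|_2\le\|Av\|_2\le2\epsilon .$$

This is (2.2) for the matrix $\mathcal PA_1$, so Theorem 2.3 gives (3.2). The identity $v_2=A_2^\dagger(Av-A_1v_1)$ gives (3.3). $\square$

**Remark 3.3.** Theorem 3.2 is [8, Theorem 3.5], except that the hypothesis is printed there with $\delta^r_{h-r}$ in place of $\delta^r_h$. The proof in [8] applies the SSR theorem to $\mathcal PA_1$ and therefore needs (3.1). The following example shows that the printed version is false, even for $k\le N$.

Take $t=2$, $h=10$, $r=9$ and $\lambda=6^{-1/p}$. For $x\in R^n$, with subscripts now denoting coordinates, put

$$Mx=(x_2-x_1,\ x_3-\lambda x_1,\dots,x_{14}-\lambda x_1,\ x_{15},\dots,x_n),\qquad f(x)=\tfrac32\,\mathbb E\|(Mx)_E\|_2^p .$$

Here the random set $E$ contains each of the first 13 coordinates independently with probability $2/3$. It contains the later coordinates exactly when it contains the first. The estimates below are for $p\to0$, uniformly in $n$.

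For the coordinate vectors, $f(e_i)=1$ if $i\ge2$, and $1\le f(e_1)\le 13/12+o(1)$. Now let $x$ be 12-sparse with $\|x\|_\infty=1$. Then $\|x\|_2^p=1+o(1)$ and $f(x)\le3/2+o(1)$. For the lower bound there are two cases.

- If $\|Mx\|_\infty\ge1/4$, then $f(x)\ge4^{-p}=1-o(1)$.
- Otherwise $|x_i|<1$ for $i\ge3$, which forces $|x_1|,|x_2|\ge3/4$. By sparsity, two of $x_3,\dots,x_{14}$ vanish. The corresponding entries of $Mx$ have modulus $\lambda|x_1|$, so $f(x)\ge\frac32\cdot\frac89\cdot\frac16-o(1)=\frac29-o(1)$.

To realize $f$ by a matrix, we use a standard fact about Gaussian matrices, which follows from [4, Lemma 3.3] by a union bound over supports. For fixed $p$ and $\theta>0$, there is a matrix $G$ with $n-1$ columns, $O(\log n)$ rows and $\delta_{25}\le\theta$. Let $B$ stack the maps $x\mapsto(\tfrac32\Pr(E))^{1/p}\,G(Mx)_E$ over the $2^{13}$ values of $E$. If $x$ is 12-sparse, then $Mx$ is 25-sparse, so $\|Bx\|_p^p$ lies between $(1-\theta)f(x)$ and $(1+\theta)f(x)$.

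The matrix $A=\operatorname{diag}(B,I_9)$ has $k\le N$ for large $n$. As $p,\theta\to0$,

$$\frac{1+\delta^r_{1}}{1-\delta^r_{12}}\Big(\frac{2}{10}\Big)^q\le\frac{13}{12}\cdot\frac92\cdot\frac15+o(1)=\frac{39}{40}+o(1),$$

so the printed hypothesis holds for small $p$ and $\theta$. However, the vectors $e_1+e_2$ and $-\lambda(e_3+\dots+e_{14})$ have the same image under $B$ and the same $l_p$ quasinorm. For $\bar x=(e_1+e_2,0)$ and $\epsilon=0$, some solution of (1.1) therefore has a sparse part different from that of $\bar x$, although the right side of (3.2) is zero.
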